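\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{Inverse robustness of the R\'enyi entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
The R\'enyi entropies of all orders determine a distribution on $N$ letters up to a permutation. We find how robust this is in the worst case, when $N\to\infty$ and the permitted total variation error $\delta\in(0,1)$ is fixed. The precision with which the entropies must be known is $N^{-\gamma(\delta)+o(1)}$. If they are known exactly, then $(\kappa(\delta)+o(1))\log N$ orders, chosen in advance, are necessary and sufficient. Both $\gamma$ and $\kappa$ are found explicitly. We also prove that polynomial precision on a fixed set of orders suffices if and only if the closure of this set has positive logarithmic capacity. In particular, it does not suffice on the integers.

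\medskip
\noindent\textbf{Keywords:} R\'enyi entropy, Robustness, Laplace transform, Harmonic measure, Logarithmic capacity.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 94A17, 60E05, 30C85, 44A10.

\section{Introduction}

For $N\ge2$, denote by $\PP_N$ the set of probability vectors $p=(p_1,\dots,p_N)$, zero entries being allowed. The R\'enyi entropy \cite{Renyi} of $p$ is
\[
\HH_\alpha(p)=\frac1{1-\alpha}\log\sum_{i=1}^Np_i^\alpha,\qquad \alpha>0,\ \alpha\ne1,
\]
and its continuous extension $\HH_1(p)$ is the Shannon entropy. Logarithms are natural. The function $\alpha\mapsto\HH_\alpha(p)$ forgets the names of the letters and nothing else: by Newton's identities, its values at $2,\dots,N$ determine the decreasing rearrangement $p^\downarrow$. It serves as a description of an abundance distribution in ecology \cite{Leinster} and of the spectrum of a quantum state \cite{FVR}.

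Buryak and Mishura \cite{BM} studied the shape of this function and its robustness. For a fixed order and a perturbation of $p$ of size $\varepsilon$, they found the rate at which the entropy changes. The rate may be $\varepsilon^\alpha$, $\varepsilon\log\varepsilon$ or $\varepsilon$, and it can drop to $\varepsilon^2$ through cancellation. Sharp uniform continuity bounds are given in \cite{HD}. The cancellation raises the converse question. If the distribution has really changed, how small can the change of the entropy be for all orders at once? In other words, how many entropies, and how many digits of them, does one need in order to know the distribution?

To make this precise, put, for a nonempty set $A\subset(0,\infty)$,
\[
d(p,q)=\frac12\sum_{i=1}^N|p_i^\downarrow-q_i^\downarrow|,\qquad
\Delta_A(p,q)=\sup_{\alpha\in A}|\HH_\alpha(p)-\HH_\alpha(q)|,
\]
\[
\varepsilon_A(N,\delta)=\inf\{\Delta_A(p,q):\ p,q\in\PP_N,\ d(p,q)\ge\delta\}.
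\]
Thus $d$ is the total variation distance after the best relabeling, and $\varepsilon_A(N,\delta)$ is the precision needed on $A$ to locate the distribution within $\delta$. We omit the index when $A=(0,\infty)$. Further, let $k(N,\delta)$ be the least size of a set $A$ such that $\Delta_A(p,q)=0$ implies $d(p,q)<\delta$ for all $p,q\in\PP_N$.

Several related questions have been studied. The joint range of R\'enyi entropies of several orders is described in \cite{Har}. Recovery of the single number $\HH_1$ from other orders is considered in \cite{Zyc,HNO}. Different distributions with many equal integer power sums appear in \cite{AOST,Gates}. Kong and Valiant \cite{KV} bound the Wasserstein distance between two laws on an interval through their first moments. Applied to the law of $\log p_i$, arguments of this kind suggest that $O(\log N)$ numbers and polynomial precision are enough, but they do not identify the constants. Finally, our problem is a constrained inversion of the Laplace transform from the real axis, for which logarithmic stability and resolution limits are classical \cite{BBP,STY,ES}. We are not aware of earlier sharp results for $\varepsilon_A(N,\delta)$ or $k(N,\delta)$.

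We determine the asymptotics of $\log\varepsilon(N,\delta)$ and of $k(N,\delta)$ for every fixed $\delta\in(0,1)$. Define $\rho>0$ and $\theta\in(0,\pi/2)$ by
\[
\rho+\sinh\rho=\frac{\pi^2}{\log\frac{1+\delta}{1-\delta}},\qquad \theta\tan\theta=\sinh^2\frac\rho2,
\]
and put
\begin{equation}\label{constants}
\gamma(\delta)=\frac{2\theta}{\pi}\cosh^2\frac\rho2,\qquad \kappa(\delta)=\frac{\sinh\rho}{\pi}.
\end{equation}
Theorems \ref{thm1} and \ref{thm2} state that, as $N\to\infty$,
\[
\varepsilon(N,\delta)=N^{-\gamma(\delta)+o(1)},\qquad k(N,\delta)=(\kappa(\delta)+o(1))\log N .
\]
For example, $\gamma(1/2)\approx2.79$ and $\kappa(1/2)\approx2.04$, while $\gamma(\delta)\sim\pi^2/(4\delta)$ and $\kappa(\delta)\sim\pi/(2\delta)$ as $\delta\to0$. So logarithmically many entropies replace the $N-1$ of Newton's identities. They can be taken near one explicit order, and polynomial precision suffices for them too. On the other hand, since $\gamma>0$, two distributions at distance $0.99$ can have entropies that are polynomially close at all orders simultaneously. Theorem \ref{thm3} shows that, for a fixed set $A$, the quantity $\varepsilon_A(N,\delta)$ is bounded below by a power of $N$ exactly when $\overline A$ has positive logarithmic capacity. Any interval of orders is therefore enough, whereas the set of all integer orders is not.

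The stability estimates combine the maximum principle in a slit half-plane with a known $L^1$ approximation by functions of exponential type. The main work is to show that probability vectors attain these estimates. For this we use H\"ormander's $\bar\partial$ theorem and Markov's moment problem. Section \ref{sec2} introduces the extremal functions, Section \ref{sec3} relates them to pairs of distributions, Section \ref{sec4} proves the three theorems, and the Appendix collects the classical tools.

\section{Extremal functions in a slit half-plane}\label{sec2}

\subsection{The conformal map and admissible functions}

In this section $T>0$ is fixed and $z=x+iy$. Define $\rho>0$ by $\rho+\sinh\rho=\pi T$ and $\theta\in(0,\pi/2)$ by $\theta\tan\theta=\sinh^2(\rho/2)$. Let $\gamma_T$ and $\kappa_T$ be the right-hand sides in \eqref{constants}. They are continuous in $T$, and $\gamma(\delta)=\gamma_{T_\delta}$, $\kappa(\delta)=\kappa_{T_\delta}$, where
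\[
\tanh\frac{\pi}{2T_\delta}=\delta .
\]
Put $b=\coth(\rho/2)$, $\ell(z)=\max(1-\re z,0)$, and
\[
\Pi=\{\re z>0\},\qquad \Omega=\Pi\setminus\{1+it:\ |t|\ge T\}.
\]
The function
\[
Z(w)=\frac2\pi\Big(\arctan w+\frac{w}{b^2-1}\Big),\qquad Z'(w)=\frac2\pi\,\frac{w^2+b^2}{(b^2-1)(w^2+1)},
\]
is the Schwarz--Christoffel map of $\Pi$ onto $\Omega$. Indeed, it sends the segment $(-i,i)$ onto the imaginary axis, and for $s>1$
\[
Z(is)=1+\frac{2i}\pi\Big(\frac12\log\frac{s+1}{s-1}+\frac s{b^2-1}\Big).
\]
This point descends the left bank of the upper slit for $1<s<b$, reaches the tip $1+iT$ at $s=b$, and ascends the right bank for $s>b$. The map commutes with conjugation and sends $(0,\infty)$ onto itself. In this section $z$ and $w$ are always related by $z=Z(w)$.

We call a family $\mathcal U$ of subharmonic functions on $\Pi$ \emph{$T$-admissible} if every $u\in\mathcal U$ satisfies $u(\bar z)=u(z)$ and $u\le\ell$, and has an associated number $\xi(u)\in[0,1]$ with the following property. For each $t>T$ there are $r,\eta>0$, independent of $u\in\mathcal U$, such that
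\begin{equation}\label{wedge}
u(z)\ge\xi(u)(1-\re z)+\eta|1-\re z|\qquad\text{for }|z-1-it|<r.
\end{equation}
It is important that the slope $\xi(u)$ does not depend on $t$.

\subsection{Functions with logarithmic poles}

For $a>0$ put
\[
h(z)=1-\frac2\pi\re\arctan w,\qquad g_a(z)=\log\Big|\frac{w+a}{w-a}\Big|,\qquad
\lambda(a)=\frac{a^2+b^2}{\pi a(b^2-1)}.
\]
Here $h$ is the harmonic measure of the imaginary axis in $\Omega$, and $g_a$ is the Green function with pole at $Z(a)$. Both are extended by zero to the slits. Note that
\begin{equation}\label{lam}
\lambda(a)\ge\lambda(b)=\kappa_T .
\end{equation}
Let $u_a=h-\lambda(a)g_a$. For a compactly supported probability measure $\mu$ on $(0,\infty)$, let $u_\mu=\int u_a\,d\mu(a)$.

\begin{lemma}\label{poles}
\begin{itemize}
\item[$(i)$] If $J\subset(0,\infty)$ is compact and $0<T_1<T$, there is $c>0$ such that $u_a(1+it)\le-c$ for $a\in J$ and $|t|\le T_1$.
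\item[$(ii)$] For every $\tau>0$, the family $\{u_\mu:\ \mu(\{b\})\ge\tau\}$ is $T$-admissible.
\end{itemize}
\end{lemma}

\begin{proof}
Differentiating in $w$ and dividing by $Z'(w)$, we get
\begin{equation}\label{grad}
(\partial_x-i\partial_y)u_a=\frac{1+a^2}{w^2-a^2}.
\end{equation}
Hence $\partial_yu_a>0$ in $\Omega\cap\{y>0\}$. In particular, $u_a(1+it)\le u_a(1+iT_1)<0$ for $|t|\le T_1$, and $(i)$ follows by continuity in $a$.

Let $y\to+\infty$ with $x$ fixed. Then $w\to i$ if $x<1$, and $w\to\infty$ if $x>1$. In both cases $g_a\to0$. Also $h\to\ell(x)$, where for $x<1$ we use $h=1-x+\frac2\pi\re w/(b^2-1)$. Therefore $u_a\le\ell$.

Put $\xi_a=(1+a^2)/(a^2+b^2)\in(0,1)$. By \eqref{grad},
\[
\partial_xu_a+\xi_a=\xi_a\re\frac{w^2+b^2}{w^2-a^2}.
\]
A point $1+it$ with $t>T$ has two preimages $is_-$ and $is_+$, where $1<s_-<b<s_+$. Near either of them, $w^2-a^2$ lies in a narrow sector around the negative axis, uniformly in $a$. The number $w^2+b^2$ is close to a positive number near $is_-$ and to a negative number near $is_+$. So $\partial_xu_a+\xi_a$ has the sign of $x-1$ in a disc around $1+it$ that does not depend on $a$. For $a=b$ it is also bounded away from zero there. Integrating horizontally from the slit, we obtain
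\[
u_a\ge\xi_a(1-x),\qquad u_b\ge\xi_b(1-x)+\eta|1-x|
\]
in this disc. This gives \eqref{wedge} for $u_\mu$, with $\xi(u_\mu)=\int\xi_a\,d\mu$ and $\tau\eta$ in place of $\eta$.

Finally, $u_\mu$ is subharmonic in $\Omega$ and continuous near the slits. At the points of the slits other than the tips, \eqref{wedge} gives the sub-mean inequality. The two tips are removable.
\end{proof}

\subsection{The function with a constant gap on the real axis}

Write $\Omega^+=\Omega\cap\{y>0\}$.

\begin{lemma}\label{gap}
There is a bounded continuous function $U$ on $\Pi$, harmonic in $\Omega^+$, with the following properties.
\begin{itemize}
\item[$(i)$] $U=\ell-\gamma_T$ on $(0,\infty)$, $U=0$ on the slits, and $U$ has boundary value $1$ at the nonzero points of the imaginary axis.
\item[$(ii)$] $U(1+it)$ is negative and increasing for $0\le t<T$.
\item[$(iii)$] $U$ is uniformly continuous on $\{x\ge\beta,\ |y|\le T/2\}$ for each $\beta>0$.
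\item[$(iv)$] The family $\{U\}$ is $T$-admissible.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a=\cot\theta$. The definition of $\theta$ means that $Z(a)=1$. For $w$ in the first quadrant put
\[
\Gamma(w)=\frac i\pi\log\frac{w-a}{w+a}-\frac{2i\theta}{\pi w},\qquad
U(z)=\re\int_{ib}^w\Gamma(\zeta)Z'(\zeta)\,d\zeta,
\]
with the principal logarithm, and extend $U$ by $U(\bar z)=U(z)$. Then $(\partial_x-i\partial_y)U=\Gamma$ in $\Omega^+$. The values
\[
\Gamma(is)=-\frac2\pi\Big(\arctan\frac as+\frac\theta s\Big),\qquad s>0,
\]
are real, negative and strictly increasing in $s$, and $\Gamma(i)=-1$. Thus $U=0$ on both banks of the slit, and $U$ is constant on the positive imaginary axis. Since $(\Gamma+1)Z'$ is bounded near $w=i$, the function $U+x$ has a limit there. Along the left bank this limit is $1$. Hence $U=1$ on the imaginary axis.

On the positive axis, $\re\Gamma=-1$ for $w<a$ and $\re\Gamma=0$ for $w>a$. So $U-\ell$ is constant on $(0,\infty)$. As $Z'(0)=\frac2\pi\cosh^2(\rho/2)$, near $w=0$ we have
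\[
U=\frac{2\gamma_T}{\pi}\arg w+\mathrm{const}+o(1).
\]
Therefore $U-\ell=-\gamma_T$ on $(0,\infty)$, which proves $(i)$. At infinity $\Gamma Z'$ equals an imaginary multiple of $1/w$ plus $O(w^{-2})$. By $(i)$, it follows that $U=-\gamma_T(1-\frac2\pi\arg w)+o(1)$ there. So $U$ is bounded, and $U\to\ell(x)$ as $y\to+\infty$ for every $x>0$. Property $(iii)$ holds because, in the upper half of that region, $\Gamma$ is bounded apart from a logarithmic singularity at $z=1$.

Next, in $\Omega^+$,
\[
\partial_yU=\frac1\pi\log\Big|\frac{w+a}{w-a}\Big|+\frac{2\theta}\pi\re\frac1w>0 .
\]
This gives $(ii)$ and $\ell-\gamma_T\le U\le\ell$. Since $\ell$ is convex, the lower bound implies the sub-mean inequality at real points. Put $\xi(U)=-\Gamma(ib)\in(0,1)$. Away from the tip, $\partial_xU=\Gamma(is)$ is less than $-\xi(U)$ on the left bank and greater than $-\xi(U)$ on the right bank. This gives \eqref{wedge}, and subharmonicity across the slits follows as in Lemma \ref{poles}.
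\end{proof}

\section{From analytic functions to distributions}\label{sec3}

From now on $n=\log N$ and $E(x)=e^{-x}\mathbf 1_{x\ge0}$. For two vectors $p,q$ with nonnegative entries, let
\[
D_{p,q}(x)=\#\{i:p_i\ge e^{-x}\}-\#\{i:q_i\ge e^{-x}\}.
\]
Computing the area between the two sorted histograms in two ways gives
\begin{equation}\label{area}
\sum_i|p_i^\downarrow-q_i^\downarrow|=\int_\R|D_{p,q}(x)|e^{-x}dx .
\end{equation}

\subsection{Distance between distributions with close power sums}

For $p,q\in\PP_N$ put $F(z)=\sum p_i^z-\sum q_i^z$, where zero entries are omitted. We have $\sum p_i^\alpha\le N^{\ell(\alpha)}$ for $\alpha\ge0$, and $\sum p_i^\alpha=e^{(1-\alpha)\HH_\alpha(p)}$. Consequently, for $\re z\ge0$ and $\alpha>0$,
\begin{equation}\label{Fbounds}
|F(z)|\le2N^{\ell(z)},\qquad |F(\alpha)|\le|1-\alpha|\,N^{\ell(\alpha)}\,|\HH_\alpha(p)-\HH_\alpha(q)|.
\end{equation}

\begin{lemma}\label{smooth}
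Fix $\delta\in(0,1)$, $T_1>T_\delta$ and $C,c>0$. For all large $N$, if $p,q\in\PP_N$ and $|F(1+it)|\le CN^{-c}$ for $|t|\le T_1$, then $d(p,q)<\delta$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the signed measure that puts mass $p_i$ at $-\log p_i$ and mass $-q_i$ at $-\log q_i$. Its total variation is at most $2$, its Fourier transform is $F(1+it)$, and $\sigma*E=e^{-x}D_{p,q}$. Take $K$ from Lemma \ref{band} with $T=T_1$. By \eqref{area},
\[
2d(p,q)=\norm{\sigma*E}_1\le2\tanh\frac\pi{2T_1}+\norm{\sigma*K}_1 .
\]
Fourier inversion gives $\norm{\sigma*K}_\infty=O(N^{-c})$. The variation of $\sigma$ outside $[0,2n]$ is at most $2/N$. Splitting the line into $[-n,3n]$ and its complement, we get
\[
\norm{\sigma*K}_1\le O(nN^{-c})+2\int_{|x|>n}|K|\,dx+\frac2N\norm K_1\to0 .
\]
It remains to note that $\tanh(\pi/2T_1)<\delta$.
\end{proof}

\subsection{Distant distributions with close entropies}

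The next result turns any admissible function into a pair of distributions.

\begin{proposition}\label{construct}
Let $\delta\in(0,1)$ and $0<T<T_\delta$, and let $\mathcal U$ be $T$-admissible. There are $\beta\in(0,1/4)$ and $C,c,N_0>0$ such that the following holds for all $N\ge N_0$ and $u\in\mathcal U$, where we write $\alpha'=2\beta+(1-2\beta)\alpha$.
\begin{itemize}
\item[$(i)$] There are $p,q\in\PP_N$ with $d(p,q)\ge\delta$ such that, for all $\alpha>0$,
\[
|\HH_\alpha(p)-\HH_\alpha(q)|\le Cn\,N^{M(\alpha)-\frac\beta2\max(\alpha-1,0)}+e^{-cn^2},
\]
where $M(\alpha)=\sup_{|z-\alpha'|\le2/n}u(z)-\ell(\alpha')$.
\item[$(ii)$] Let $\alpha_1,\dots,\alpha_k>0$ be distinct, $k\le n^2$, and suppose that $e^{-2nu}$ is not integrable in any planar neighborhood of any $\alpha_j'$. Then there are $p,q\in\PP_N$ with $d(p,q)\ge\delta$ and $\HH_{\alpha_j}(p)=\HH_{\alpha_j}(q)$ for all $j$.
\end{itemize}
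\end{proposition}

\begin{proof}
All constants and all $o(1)$ terms below are uniform in $u$ and in the orders $\alpha_j$, and $N$ is assumed large.

\smallskip
\emph{Step 1. A periodic model.} Fix $T'\in(T,T_\delta)$ and $\beta\in(0,1/4)$ with $(1-2\beta)T'>T$. Fix $\omega>0$ small and $\delta_1$ so that
\[
(1+4\omega)\delta<\delta_1<\tanh\frac{\pi}{2T'} .
\]
Consider the periodic measure with mass $(-1)^j2\pi/T'$ at $j\pi/T'$, $j\in\mathbb Z$. Its mean variation per unit length is $2$, and its spectrum consists of the odd multiples of $T'$. Its convolution with $E$ has absolute value $\frac{2\pi}{T'}(1+e^{-\pi/T'})^{-1}e^{-s}$ at distance $s\in(0,\pi/T')$ to the right of an atom. So this convolution has mean absolute value $2\tanh(\pi/2T')$. A Fej\'er mean of high order of the measure is therefore a real trigonometric polynomial
\[
P(x)=\sum_{j\in\mathcal J}P_je^{ijT'x},\qquad\text{with}\quad \langle|P|\rangle\le2,\quad\langle|P*E|\rangle>2\delta_1 .
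\]
Here $\mathcal J$ is a finite symmetric set of odd integers and $\langle\cdot\rangle$ is the mean over a period.

\smallskip
\emph{Step 2. An analytic function.} On $\Pi_\beta=\{\re z>-2\beta\}$ consider the subharmonic function
\[
v(z)=u\big(2\beta+(1-2\beta)z\big)+\beta(1-\re z).
\]
We have $v(z)\le L(\re z)$, where $L(s)=(1-2\beta)\ell(s)+\beta(1-s)$. Put $z_j=1+ijT'$ and $\xi=(1-2\beta)\xi(u)+\beta$. By \eqref{wedge}, there are $0<r<\min(1,T')$ and $\eta\in(0,1)$ such that
\begin{equation}\label{vwedge}
v(z)\ge\xi(1-\re z)+\eta|1-\re z|\qquad\text{for }|z-z_j|<r,\ j\in\mathcal J .
\end{equation}
The closures of these discs are disjoint and do not meet the real axis.

Let $\psi$ be a smooth probability density supported in $[-\eta,\eta]$. Put
\[
\psi_n(x)=\frac1n\psi\Big(\frac xn-\xi\Big),\qquad G_j(z)=P_j\int e^{(z_j-z)x}\psi_n(x)\,dx .
\]
Four integrations by parts give
\begin{equation}\label{Gj}
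|G_j(z)|\le C(1+n|z-z_j|)^{-4}\,e^{n\xi(1-\re z)+n\eta|1-\re z|}.
\end{equation}
Let $\chi$ be a smooth real radial function, supported in $|z|<r$ and equal to $1$ for $|z|\le r/2$. Put $G(z)=\sum_j\chi(z-z_j)G_j(z)$. By \eqref{vwedge} and \eqref{Gj},
\[
|G|\le Ce^{nv},\qquad|\bar\partial G|\le Cn^{-4}e^{nv}.
\]
Let $V(z)=z(z-1)(z+2)^{-6}$, which has no zeros on the closed discs. H\"ormander's theorem (see the Appendix) gives a smooth $R$ on $\Pi_\beta$ with
\begin{equation}\label{horm}
\bar\partial R=\frac{\bar\partial G}{V},\qquad\int_{\Pi_\beta}\frac{|R|^2e^{-2nv}}{(1+|z|^2)^2}\le Cn^{-8}.
\end{equation}
Averaging $R(z)$ with $\overline{R(\bar z)}$, we may assume that the two are equal. The function $\Phi=G-VR$ is analytic in $\Pi_\beta$ and real on the real axis, and $\Phi(0)=\Phi(1)=0$. In case $(ii)$, \eqref{horm} forces $R(\alpha_j)=0$. Near the real axis $G=0$ and $R$ is analytic. So $\Phi(\alpha_j)=0$, and this zero is at least double if $\alpha_j=1$.

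For $\re z\ge-\beta$, let $v^*(z)$ be the supremum of $v$ over the disc $\mathcal D$ with center $z$ and radius $1/n$. Then $v^*(z)\le L(\re z)+1/n$. The Cauchy--Pompeiu formula, averaged over radii, gives
\[
|R(z)|\le C\big(n\norm R_{L^2(\mathcal D)}+n^{-1}\sup\nolimits_{\mathcal D}|\bar\partial R|\big)\le Cn^{-3}(1+|z|)^2e^{nv^*(z)}.
\]
Hence, for $\re z\ge-\beta$,
\begin{equation}\label{Phi}
|\Phi(z)-G(z)|\le\frac{Cn^{-3}e^{nv^*(z)}}{(1+|z|)^2},\qquad|\Phi(z)|\le\frac{Ce^{nv^*(z)}}{(1+|z|)^2}.
\end{equation}

\smallskip
\emph{Step 3. Inversion of the Laplace transform.} By \eqref{Phi}, the real continuous function
\[
\nu(x)=\frac1{2\pi}\int_\R\Phi(s+it)e^{(s+it)x}dt
\]
does not depend on $s\ge-\beta$, and $|\nu(x)|\le Ce^{nL(s)+sx}$ with $C$ independent of $s$. Taking $s\to\infty$, $s=0$ and $s=-\beta$, we get
\[
\nu(x)=0\ \text{ for }x\le\beta n,\qquad|\nu(x)|\le C\min\big(N^{1-\beta},Ne^{-\beta x}\big).
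\]
Also $\Phi(z)=\int\nu(x)e^{-zx}dx$ for $\re z>-\beta$. Put $D(x)=\int_{-\infty}^x\nu$. Since $\Phi(0)=0$, for $\re z>-\beta$ we have
\begin{equation}\label{Dbounds}
\Phi(z)=z\int D(x)e^{-zx}dx,\qquad|D(x)|\le CNe^{-\beta x},\qquad\int|D'|\le CnN^{1-\beta}.
\end{equation}

Compare $\sigma=e^{-x}\nu$ with $\sigma_0=P\psi_n$. Their Fourier transforms are $\Phi(1+it)$ and $\sum_jG_j(1+it)$. By \eqref{Gj} and \eqref{Phi}, these differ by $O(n^{-3})$ in $L^1(dt)$. Thus $\norm{\sigma-\sigma_0}_\infty=O(n^{-3})$. Outside $[-n,2n]$ we have $\sigma_0=0$ and $\int|\sigma|=O(1/N)$. Therefore $\norm{\sigma-\sigma_0}_1\to0$.

Since $\norm{\psi_n'}_1=O(1/n)$, we have $\int f\psi_n\to\langle f\rangle$ for each bounded periodic $f$. The function $Q=P*E$ satisfies $Q'+Q=P$, so $\sigma_0*E=Q\psi_n-(Q\psi_n')*E$. Hence $\norm{\sigma_0}_1\to\langle|P|\rangle$ and $\norm{\sigma_0*E}_1\to\langle|Q|\rangle$. As $\sigma*E=e^{-x}D$, we conclude that
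\begin{equation}\label{masses}
\int|D'|e^{-x}dx\le2+o(1),\qquad\int|D|e^{-x}dx\ge2\delta_1 .
\end{equation}

\smallskip
\emph{Step 4. Rounding.} We now replace $D$ by an integer-valued step function. For $y\in(0,1)$ let $D_y=\lfloor D+y\rfloor$ and $S_y=\{x:D(x)+y\in\mathbb Z\}$. By the one-dimensional coarea formula,
\[
\int_0^1\sum_{x\in S_y}f(x)\,dy=\int f|D'|\,dx\qquad\text{for }f\ge0 .
\]
Apply this with $f=e^{-x}$ and $f=1$. By \eqref{Dbounds}, \eqref{masses} and Markov's inequality, there is $y\in[1/n,1-1/n]$ such that
\[
\sum_{x\in S_y}e^{-x}\le2+2\omega,\qquad\#S_y\le Cn^2N^{1-\beta}.
\]
The jumps of $D_y$ have size $1$ and lie in $S_y$. Moreover, $|D-D_y|\le1-1/n$, and $D_y=0$ for $x\le\beta n$ and for $x\ge n^2$. We correct the rounding error by Lemma \ref{markov}, applied to the following data.

In case $(i)$, let $I=[\beta n,n^2]$ and $m=\lceil n^4\rceil$. Let $f_j=x^{j-1}e^{-x}$ for $1\le j\le m$ and $f_0=x^me^{-x}$. Put $\varphi=D-D_y+\zeta$, where the constant $\zeta$ is defined by $\zeta\int_Ie^{-x}dx=\int_{n^2}^\infty De^{-x}dx$. Then $|\zeta|\le e^{-n^2/2}$, so $|\varphi|\le1$.

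In case $(ii)$, let $I=[\beta n,\infty)$, $m=k+1$ and $\varphi=D-D_y$. Let $f_1,\dots,f_m$ consist of $e^{-x}$, of the functions $e^{-\alpha_jx}$ with $\alpha_j\ne1$, and of $xe^{-x}$ if some $\alpha_j=1$. Let $f_0$ be one more decreasing exponential. By Rolle's theorem, a nontrivial real exponential polynomial in this $(m+1)$-dimensional space has at most $m$ zeros.

In either case, let $\tilde\varphi$ be given by Lemma \ref{markov}, and put $\tilde D=D_y+\tilde\varphi\mathbf 1_I$. Then $\tilde D=0$ for $x<\beta n$, and $|\tilde D-D|\le2$. Let $X$ and $Y$ be the multisets of upward and downward jumps of $\tilde D$, a jump being repeated according to its size. The correction adds jumps of total size at most $2m+2$, all in $[\beta n,\infty)$. Hence
\begin{equation}\label{XY}
\#X+\#Y\le N/4,\qquad\sum_{x\in X}e^{-x}+\sum_{x\in Y}e^{-x}\le2+3\omega .
\end{equation}
Put
\[
\tilde\Phi(z)=\sum_{x\in X}e^{-zx}-\sum_{x\in Y}e^{-zx}=z\int\tilde D(x)e^{-zx}dx .
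\]
In case $(ii)$, $\tilde\Phi-\Phi=z\int_I(\tilde\varphi-\varphi)e^{-zx}dx$ for $\re z>0$. So $\tilde\Phi$ vanishes at $1$ and at all $\alpha_j$, and $\tilde\Phi'(1)=0$ if some $\alpha_j=1$. In case $(i)$,
\[
\tilde\Phi(z)-\Phi(z)=z\int_I(\tilde\varphi-\varphi)e^{-zx}dx+z\zeta\int_Ie^{-zx}dx-z\int_{n^2}^\infty De^{-zx}dx .
\]
Thus $\tilde\Phi(1)=0$ again. If $|z|\le n+1$, then $e^{(1-z)x}$ differs on $I$ from its Taylor polynomial of degree $m-1$ by at most $e^{2n^3}(2n^3)^m/m!\le e^{-n^4}$. This bounds the first term. The other two are bounded by the estimate for $\zeta$ and by \eqref{Dbounds}. We obtain
\begin{equation}\label{close}
|\tilde\Phi(z)-\Phi(z)|\le e^{-cn^2}\qquad\text{for }|z|\le n+1,\ \re z\ge-1/n .
\end{equation}

\smallskip
\emph{Step 5. The distributions.} Let $N_1=\lfloor N/2\rfloor$. The vector $\tilde p\in\R^N$ consists of the numbers $e^{-x}$ for $x\in X$, one entry $\omega$, $N_1$ entries $\omega/N_1$, and zeros. Define $\tilde q$ in the same way from $Y$. Since $\tilde\Phi(1)=0$, both vectors have the same sum, which is at most $1+4\omega$ by \eqref{XY}. Dividing by this sum gives $p,q\in\PP_N$. As $D_{\tilde p,\tilde q}=\tilde D$ almost everywhere, \eqref{area} and \eqref{masses} yield
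\[
d(p,q)\ge\frac{\delta_1-N^{-\beta}}{1+4\omega}\ge\delta .
\]
The sums $S_1(\alpha)=\sum\tilde p_i^\alpha$ and $S_2(\alpha)=\sum\tilde q_i^\alpha$ differ by $\tilde\Phi(\alpha)$, and
\[
\HH_\alpha(p)-\HH_\alpha(q)=\frac{\log S_1(\alpha)-\log S_2(\alpha)}{1-\alpha},
\]
understood as a limit at $\alpha=1$. This proves $(ii)$.

For $(i)$, the common entries give $S_1,S_2\ge\frac\omega3N^{1-\alpha}$ when $\alpha\le1$, and $S_1,S_2\ge\omega^\alpha$ when $\alpha\ge1$. Also,
\[
|\HH_\alpha(p)-\HH_\alpha(q)|\le\frac{|\tilde\Phi(\alpha)|}{|1-\alpha|\min(S_1(\alpha),S_2(\alpha))}.
\]
Let $\alpha\le n$. If $|1-\alpha|<1/(2n)$, we apply the maximum principle to the entire function $\tilde\Phi(z)/(1-z)$; otherwise the next bound is trivial. Together with \eqref{Phi} and \eqref{close}, it gives
\[
\frac{|\tilde\Phi(\alpha)|}{|1-\alpha|}\le2n\max_{|z-\alpha|\le1/n}|\tilde\Phi(z)|\le Cn\,N^{M(\alpha)+\ell(\alpha')+\beta(1-\alpha)}+2ne^{-cn^2}.
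\]
For $\alpha\le1$ we have $\ell(\alpha')+\beta(1-\alpha)\le1-\alpha$. For $\alpha\ge1$ we have $\ell(\alpha')=0$ and $\omega^{-\alpha}\le\omega^{-1}N^{\beta(\alpha-1)/2}$. Since $\omega^{-n}e^{-cn^2}\le e^{-cn^2/2}$, this proves $(i)$ for $\alpha\le n$, with a smaller $c$. For $\alpha>n$, \eqref{XY} gives $|\tilde\Phi(\alpha)|\le CN^{-\beta(\alpha-1)}$. The difference of the entropies is then at most $CN^{-\beta(n-1)/2}\le e^{-cn^2}$.
\end{proof}

\section{Inverse robustness of the R\'enyi entropy}\label{sec4}

\subsection{The precision needed when all orders are available}

\begin{theorem}\label{thm1}
For every fixed $\delta\in(0,1)$,
\[
\lim_{N\to\infty}\frac{\log\big(1/\varepsilon(N,\delta)\big)}{\log N}=\gamma(\delta).
\]
\end{theorem}

\begin{proof}
First, let $T>T_1>T_\delta$, and take $U$ from Lemma \ref{gap}. Suppose that $p,q\in\PP_N$ and $\Delta(p,q)\le N^{-\gamma_T}$. The function
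\[
\log\Big|\frac{F(z)}{2(z+1)}\Big|-nU(z)
\]
is subharmonic and bounded above in $\Omega^+$. By \eqref{Fbounds} and Lemma \ref{gap}$(i)$, its upper limit is nonpositive at every boundary point except possibly $0$ and $\infty$. So it is nonpositive in $\Omega^+$. By Lemma \ref{gap}$(ii)$,
\[
|F(1+it)|\le2(2+T_1)N^{U(1+iT_1)}\quad\text{for }|t|\le T_1,
\]
and the exponent is negative. Lemma \ref{smooth} gives $d(p,q)<\delta$ for large $N$. Thus $\varepsilon(N,\delta)\ge N^{-\gamma_T}$.

Second, let $T<T_\delta$, and apply Proposition \ref{construct}$(i)$ to $\{U\}$. Since $\alpha'\ge2\beta$, parts $(i)$ and $(iii)$ of Lemma \ref{gap} give $M(\alpha)=-\gamma_T+o(1)$ uniformly in $\alpha>0$. Thus $\varepsilon(N,\delta)\le N^{-\gamma_T+o(1)}$. It remains to let $T\to T_\delta$ in both bounds.
\end{proof}

\subsection{The number of orders}

With $\rho$ as in \eqref{constants}, put $\alpha_*(\delta)=\kappa(\delta)+\frac2\pi\arctan\coth\frac\rho2$. This is the point $Z(b)$ for $T=T_\delta$.

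\begin{theorem}\label{thm2}
Let $\delta\in(0,1)$ be fixed. Then $k(N,\delta)\sim\kappa(\delta)\log N$ as $N\to\infty$. More precisely, the following holds.
\begin{itemize}
\item[$(i)$] Let $0<\kappa'<\kappa(\delta)$. For all large $N$ and every set $A\subset(0,\infty)$ of at most $\kappa'\log N$ orders, there are $p,q\in\PP_N$ with $d(p,q)\ge\delta$ and $\HH_\alpha(p)=\HH_\alpha(q)$ for all $\alpha\in A$.
\item[$(ii)$] Let $\kappa'>\kappa(\delta)$, and fix a neighborhood of $\alpha_*(\delta)$. There is $B>0$ such that, for all large $N$, this neighborhood contains a set $A_N$ of $\lceil\kappa'\log N\rceil$ orders with $\varepsilon_{A_N}(N,\delta)\ge N^{-B}$.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ Choose $T<T_\delta$ with $\kappa_T>\kappa'$. Apply Proposition \ref{construct} to the family of Lemma \ref{poles}$(ii)$ with $\tau=1-\kappa'/\kappa_T$. This fixes $\beta$ and $N_0$. Given $A=\{\alpha_1,\dots,\alpha_k\}$, put $a_j=Z^{-1}(\alpha_j')$. Let $\mu$ put mass $1/(n\lambda(a_j))$ at each $a_j$. By \eqref{lam} these masses add up to at most $1-\tau$, and we put the remaining mass at $b$. Then $nu_\mu\le n-g_{a_j}$. So $e^{-2nu_\mu}$ is at least a positive multiple of $|z-\alpha_j'|^{-2}$ near $\alpha_j'$, and Proposition \ref{construct}$(ii)$ applies.

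$(ii)$ Choose $T>T_1>T_\delta$ close to $T_\delta$ and a short compact interval $J$ around $b$, such that $\lambda\le\kappa'$ on $J$ and $Z(J)$ lies in the given neighborhood. Let $k=\lceil\kappa'n\rceil$. Let $a_1<\dots<a_k$ be equally spaced points of $J$ including its ends, and let $A_N=\{Z(a_1),\dots,Z(a_k)\}$. Suppose that $\Delta_{A_N}(p,q)\le N^{-B}$. Put $f(w)=F(Z(w))$ and
\[
\mathcal B_j(w)=\prod_{i\ne j}\frac{w-a_i}{w+a_i},\qquad f_0(w)=\sum_{j=1}^kf(a_j)\frac{\mathcal B_j(w)}{\mathcal B_j(a_j)} .
\]
We have $|\mathcal B_j|\le1$ on $\Pi$, and
\[
|\mathcal B_j(a_j)|\ge(c/k)^{k-1}(j-1)!\,(k-j)!\ge C^{-k}.
\]
Also $|f(a_j)|\le CN^{1-B}$ by \eqref{Fbounds}. As $k=O(n)$, a large constant $B$ ensures that $|f_0|\le1/N$ on $\Pi$.

The bounded function $f-f_0$ vanishes at all $a_j$, and its boundary values are at most $3N^{h(Z(w))}$ in modulus. Dividing by the Blaschke product with zeros $a_j$ and using the maximum principle, we get, for $z=Z(w)$,
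\[
\log\frac{|f(w)-f_0(w)|}{3}\le nh(z)-\sum_{j=1}^kg_{a_j}(z)\le\frac nk\sum_{j=1}^ku_{a_j}(z).
\]
The last step uses $n\lambda(a_j)\le k$. By Lemma \ref{poles}$(i)$, $|F(1+it)|\le3N^{-c}+1/N$ for $|t|\le T_1$. Lemma \ref{smooth} gives $d(p,q)<\delta$ for large $N$.
\end{proof}

\subsection{A fixed set of orders}

\begin{theorem}\label{thm3}
Let $\delta\in(0,1)$ and a nonempty set $A\subset(0,\infty)$ be fixed.
\begin{itemize}
\item[$(i)$] If $\overline A$ has positive logarithmic capacity, there is $B>0$ such that $\varepsilon_A(N,\delta)\ge N^{-B}$ for all large $N$.
\item[$(ii)$] If $\overline A$ has capacity zero, then for every $B>0$ we have $\varepsilon_A(N,\delta)\le N^{-B}$ for all large $N$.
\end{itemize}
\end{theorem}

\begin{proof}
The map $Z$ is bi-Lipschitz on compact subsets of $(0,\infty)$, so $Z$ and its inverse preserve compact sets of capacity zero there.

$(i)$ Let $T>T_1>T_\delta$. Choose a compact set $\mathcal K\subset(0,\infty)$ of positive capacity with $Z(\mathcal K)\subset\overline A$, and let $\mu$ be its equilibrium measure. By Frostman's theorem $\int g_a\,d\mu(a)$ is bounded on $\Omega$. Hence $u_\mu\ge-B_0$ for some $B_0>0$.

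Suppose that $\Delta_A(p,q)\le N^{-B_0-1}$. By continuity in the order and \eqref{Fbounds}, we have $|F(\alpha)|\le(1+\alpha)N^{-B_0}$ on $Z(\mathcal K)$. The function $\log|F(z)/(2(z+1))|-nu_\mu(z)$ is subharmonic and bounded above in $\Omega\setminus Z(\mathcal K)$. Its upper limit is nonpositive at all finite boundary points, so it is nonpositive throughout. Lemmas \ref{poles}$(i)$ and \ref{smooth} now give $d(p,q)<\delta$ for large $N$.

$(ii)$ Let $T<T_\delta$. Apply Proposition \ref{construct} to the family of Lemma \ref{poles}$(ii)$ with $\tau=1/2$; this fixes $\beta$. Put $\alpha_0=1+2(B+1)/\beta$ and
\[
\mathcal K=Z^{-1}\big(\{\alpha':\ \alpha\in(\overline A\cap[0,\alpha_0])\cup\{1\}\}\big).
\]
This is a compact subset of $(0,\infty)$ of capacity zero. By Evans' theorem it carries a probability measure $\mu_0$ with $\int g_a\,d\mu_0(a)=+\infty$ on $Z(\mathcal K)$. Let $\mu$ be the average of $\mu_0$ and the unit mass at $b$. Then $u_\mu=-\infty$ on $Z(\mathcal K)$. By upper semicontinuity, $u_\mu\le-B-1$ in a neighborhood of this set.

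Use Proposition \ref{construct}$(i)$ with $u=u_\mu$. For large $N$, we have $M(\alpha)\le-B-1$ for all $\alpha\in A$ with $\alpha\le\alpha_0$. For $\alpha>\alpha_0$, we have $M(\alpha)\le0$ and $\beta(\alpha-1)/2\ge B+1$. Therefore $\Delta_A(p,q)\le CnN^{-B-1}+e^{-cn^2}\le N^{-B}$, while $d(p,q)\ge\delta$.
\end{proof}

\begin{remark}
The three theorems apply as they stand to the spectra of density matrices of dimension $N$. In particular, knowing the R\'enyi entropies of all integer orders within $N^{-B}$ does not, for any fixed $B$ and large $N$, locate the spectrum even within total variation $0.99$. By contrast, about $\kappa(\delta)\log N$ real orders, known with polynomial precision, locate it within $\delta$. All statements are worst-case, the orders are chosen before the entropies are seen, and no uniformity in $\delta$ is claimed.
\end{remark}

\section{Appendix}\label{sec5}

We used the following published results. Integrals over plane domains are taken with respect to area.

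\emph{H\"ormander's theorem} \cite[Theorem 4.4.2]{Hor}. Let $\phi\not\equiv-\infty$ be subharmonic in a plane domain, and let $\int|f|^2e^{-\phi}<\infty$. Then there is $R$ with $\bar\partial R=f$ and $\int|R|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\phi}$. If $f$ is smooth, so is $R$, by elliptic regularity.

\emph{Potential theory} \cite[Chapters 3 and 5]{Ran}. A subharmonic function that is bounded above in a subdomain of $\Pi$ is nonpositive if its upper limit is nonpositive at all but finitely many boundary points. Isolated points are removable for bounded subharmonic functions. If $\mu$ is the equilibrium measure of a compact set of positive capacity, then $\int\log|w-a|\,d\mu(a)$ is bounded below on $\mathbb C$ (Frostman). A nonempty compact set of capacity zero carries a probability measure for which this integral equals $-\infty$ at every point of the set (Evans).

The next two lemmas are also known, and we include short proofs. The first belongs to the theory of extremal functions of exponential type \cite{Vaaler,CL}. The second is a form of Markov's moment problem \cite{KN}.

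\begin{lemma}\label{band}
For every $T>0$ there is a continuous $K\in L^1(\R)$ whose Fourier transform vanishes outside $[-T,T]$ and such that $\norm{E-K}_1=\tanh(\pi/2T)$.
\end{lemma}

\begin{proof}
Put $s=\pi/T$, $W(t)=1/(1+e^{s+t})$ and
\[
K_0(x)=\frac{\sin\pi x}{\pi}\Big(\frac{W(0)}x+\sum_{j\ge1}\frac{(-1)^je^{-sj}}{x-j}\Big).
\]
The Fourier transform of $K_0$ is supported in $[-\pi,\pi]$. The coefficients in the bracket sum to zero, so $K_0(x)=O(x^{-2})$. We have
\[
E(sx)-K_0(x)=\frac{\sin\pi x}{\pi}\cdot
\begin{cases}
\int_0^\infty e^{xt}\big(W(0)-W(t)\big)dt,&x<0,\\[2pt]
\int_{-\infty}^0e^{xt}\big(W(t)-W(0)\big)dt,&x>0.
\end{cases}
\]
The first formula follows by expanding $W$ in a geometric series. For $0<x<1$, the second follows from the same expansion and $\int_\R e^{xt}W(t)dt=\pi e^{-sx}/\sin\pi x$. It extends to all $x>0$ by analyticity.

Both integrals are positive, so the difference has the sign of $\sin\pi x$. The continuous Fourier transform of $K_0$ vanishes at the odd multiples of $\pi$. Hence $K_0$ is orthogonal to $\sign\sin\pi x$, and
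\[
\int|E(sx)-K_0(x)|\,dx=\int_0^\infty e^{-sx}\sign(\sin\pi x)\,dx=\frac1s\tanh\frac s2 .
\]
Take $K(x)=K_0(x/s)$.
\end{proof}

\begin{lemma}\label{markov}
Let $f_0,\dots,f_m$ be real continuous integrable functions on an interval $I$, such that every nontrivial linear combination of them has at most $m$ zeros. For every measurable $\varphi:I\to[-1,1]$ there is a step function $\tilde\varphi:I\to\{-1,1\}$ with at most $m$ jumps such that $\int_I(\tilde\varphi-\varphi)f_j=0$ for $1\le j\le m$.
\end{lemma}

\begin{proof}
The vectors $(\int_I\phi f_j)_{j=0}^m$ with $|\phi|\le1$ form a convex set, which is compact by weak-$*$ compactness. Among the functions $\phi$ having the same integrals as $\varphi$ for $j\ge1$, choose $\tilde\varphi$ maximizing $\int_I\phi f_0$. Its vector lies on the boundary of the set. A supporting hyperplane gives a nontrivial combination $f$ of $f_0,\dots,f_m$ with $\int_I\tilde\varphi f=\int_I|f|$. Thus $\tilde\varphi=\sign f$ almost everywhere.
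\end{proof}

\end{document}
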